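# The price of exploration: a reduction from reinforcement learning to online regression that is tight for every function class

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose a reinforcement-learning (RL) agent knows only that the optimal Q-function belongs to a given class $\mathcal F$. We determine how much exploration it needs, for every finite class and without Bellman completeness or any assumption on the dynamics. The answer is a number $D$, defined by a Bellman equation that merges an ensemble of candidate Q-functions into one. An algorithm that acts greedily on the merged function, and reweights the ensemble by online regression, falls short of any attainable target return by $O(DH\log|\mathcal F|)$ over its whole lifetime, beyond a fixed tolerance per episode. Here $H$ is the horizon. Every algorithm falls short by $\Omega(D)$, even if it is told the transition probabilities. It follows that $D$ determines the minimax sample complexity up to a factor polynomial in the horizon, the inverse accuracy and $\log|\mathcal F|$. We also deduce that for positively homogeneous classes, such as linear functions and bias-free ReLU networks, a simulator saves at most such a factor in the worst case over feature maps.

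**Keywords** Reinforcement learning · Exploration · Realizability · Online regression · Knows What It Knows (KWIK) · Value function approximation

**Mathematics Subject Classification** 68T05 · 68Q32

## 1 Introduction

An agent that approximates value functions starts with one piece of knowledge: a class $\mathcal F$ that is believed to contain the optimal Q-function $Q^*$. How much exploration does this knowledge save? Li and Littman [17] approached the question by reducing RL to KWIK online regression over $\mathcal F$. They observed that the learners their reduction needs may not exist, and they asked for other models of regression that would give similar guarantees.

Later work has produced sufficient conditions and counterexamples. Realizability of $Q^*$ is enough for state aggregation [6], and for classes of small eluder dimension in deterministic systems [24]. It is also enough when the environment has low Bellman rank or bilinear structure [7, 13]. It is not enough for linear functions [21–23]. The decision-estimation coefficient [9, 11] gives upper and lower bounds for general classes of *models*. However, those bounds differ by the cost of estimating a model, which under realizability alone grows with the number of states.

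This paper determines the cost of exploration for every finite class. The main object is a *consensus function*, which merges a distribution over $\mathcal F$ into a single Q-function by backward induction. It depends on a parameter $L$, the amount of reward that the agent will give up for one unit of squared Bellman error. Let $D(\epsilon)$ be the smallest $L$ at which every consensus is optimistic up to $\epsilon$. We prove the following.

- The total return that must be sacrificed to reach a given target is $D$, up to a factor $O(H\log|\mathcal F|)$, a factor of two in $\epsilon$, and an additive $O(H^2/\epsilon)$ (Theorems 1 and 2). Hence $D$ also governs the minimax sample complexity (Corollary 1). Neither the number of states nor the number of actions enters these comparisons.
- If a class can be learned when the transitions are known, then it can be learned when they are unknown and changed by an adversary who preserves $Q^*$ (Corollary 2).
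- For positively homogeneous classes, learning from trajectories is nearly as easy as learning from a simulator, in the worst case over feature maps (Theorem 3).

One construction gives both bounds. The minimizers in the consensus equation define a Markov decision process (MDP). If the consensus is optimistic, this MDP supplies the regression baselines that other algorithms obtain from Bellman completeness. If it is not optimistic, perturbing the rewards of the same MDP gives hard instances.

Section 2 defines consensus functions. Section 3 gives the reduction, the lower bound and two extensions. Section 4 bounds $D$ in examples and shows that KWIK learnability is sufficient but not necessary. Section 5 discusses related work, and Section 6 concludes.

## 2 Consensus functions

Fix a finite action set $A$ and a finite state set $S$, divided into stages $S_1=\{s_1\},S_2,\dots,S_H$. A terminal state forms the stage $S_{H+1}$. For $g:S\times A\to\mathbb R$, write $V_g(s)=\max_a g(s,a)$, with $V_g=0$ at the terminal state. Let $\mathcal F$ be a class of functions $S\times A\to[-\frac12,\frac12]$, finite unless stated otherwise.

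A *backup* at stage $h$ is a pair $b=(r,P)$, where $r\in[-2,2]$ and $P$ is a distribution on $S_{h+1}$. It acts on a function $g$ by
$$b(g)=r+\mathbf E_{s'\sim P}V_g(s').$$
An *ensemble* is a finitely supported distribution $\nu$ on $\mathcal F$.

**Definition 1** The *consensus* of an ensemble $\nu$ at price $L>0$ is the function $u$ defined, from stage $H$ down to stage 1, by
$$u(s,a)=\min_b\Big\{\,b(u)+L\,\mathbf E_{f\sim\nu}\big(f(s,a)-b(f)\big)^2\Big\}.\tag{1}$$

For each pair $(s,a)$ we fix a minimizer $\hat b=(\hat r,\hat P)$ and write
$$\rho_f(s,a)=f(s,a)-\hat b(f),\qquad \omega(s,a)=\mathbf E_{f\sim\nu}\,\rho_f(s,a)^2 .$$

Thus $u(s,a)$ is small only if some backup has a low value and nearly satisfies the Bellman equations of most members of the ensemble. If no backup fits the ensemble, then trying the action must produce evidence against part of it, and $u(s,a)$ is large.

**Definition 2** The *price of exploration* $D(\epsilon)$ of $\mathcal F$ is the infimum of those $L$ for which the consensus of every ensemble $\nu$ satisfies
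$$V_u(s_1)\ \ge\ \min_{f\in\operatorname{supp}\nu}V_f(s_1)-\epsilon.\tag{2}$$

The consensus is nondecreasing in $L$. Hence (2) holds for all ensembles when $L>D(\epsilon)$, and fails for some ensemble when $L<D(\epsilon)$. Passing to a subclass cannot increase $D$. The definition refers only to $\mathcal F$, and involves no environment or learner.

## 3 Model-free reinforcement learning under realizability

### 3.1 Preliminaries

Each episode starts at $s_1$ and lasts $H$ steps. Taking an action in a state of $S_h$ produces a random reward $r\in[-2,2]$ and a random state $s'\in S_{h+1}$. In an MDP, their joint law depends only on the state and the action. We write $R_k$ for the total reward of episode $k$, $J(\pi)$ for the expected total reward of a policy $\pi$, and $V^*=\max_\pi J(\pi)$.

An environment is *consistent with* $f$ if at every step, conditionally on the entire past,
$$\mathbf E\,[\,r+V_f(s')\,]=f(s,a).$$
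An MDP is consistent with $f$ exactly when $Q^*=f$. The definition also covers environments that change adversarially.

**Assumption 1** (Realizability) The environment is consistent with some $f^*\in\mathcal F$. We write $V^*=V_{f^*}(s_1)$.

Mean rewards then lie in $[-1,1]$, so the range $[-2,2]$ leaves room for noise. Section 3.4 treats other conventions, including rewards in $[0,1]$ with values in $[0,H]$.

We use two measures of performance. Given a target $v\le V^*$ and a tolerance $\epsilon\in(0,1]$, the *shortfall* of a run is
$$\sup_{K\ge0}\ \sum_{k=1}^K\,(v-\epsilon-R_k).$$
Like a KWIK bound, it covers the whole lifetime of the learner.

The *sample complexity* $T(\epsilon)$ is the least number of episodes after which some learner, in every realizable MDP, outputs a policy with $J(\pi)\ge V^*-\epsilon$ with probability at least $3/4$. The output may be a mixture of Markov policies. We define $T^{\rm known}(\epsilon)\le T(\epsilon)$ in the same way for learners that are told the transition probabilities.

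### 3.2 The reduction and a matching lower bound

After a transition $(s,a,r,s')$, each candidate $f$ has its own regression label $y_f=r+V_f(s')$. The squared error $(f(s,a)-y_f)^2$ is a poor score, because it includes the variance of the label. We therefore compare it with the error of a baseline prediction $\bar f=\frac12\big(f(s,a)+\hat b(f)\big)$, and charge $f$ the loss
$$\ell_f=2\big(f(s,a)-y_f\big)^2-2\big(\bar f-y_f\big)^2.\tag{3}$$
Algorithm 1 applies exponential weights [3] to these losses. Between episodes it stores only the weights.

---

**Algorithm 1** CORE (COnsensus and online REgression)

Inputs: a class $\mathcal F$, a target $v$ and a price $L$.

1. Let $\nu_1$ be uniform on $\mathcal F_v=\{f\in\mathcal F:V_f(s_1)\ge v\}$.
2. For episode $k=1,2,\dots$:
   - Compute the consensus $u_k$ of $\nu_k$, and its minimizing backups, by (1).
   - Play the episode greedily with respect to $u_k$.
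   - For each $f$, let $\Lambda_k(f)$ be the sum of the losses (3) over the episode.
   - Set $\nu_{k+1}(f)\propto\nu_k(f)\,e^{-\eta\Lambda_k(f)}$, where $\eta=1/(120H)$.

---

**Theorem 1** Let $L>D(\epsilon)$ and $v\le V^*$. Under Assumption 1, with probability at least $1-\delta$, the shortfall of CORE is at most
$$B=L\big(120H\ln|\mathcal F|+25\ln(1/\delta)\big).$$

*Proof* Consider one step of episode $k$, with $\nu=\nu_k$ and $u=u_k$. Write $\rho_f=\rho_f(s,a)$, $e_f=f(s,a)-y_f$ and $\sigma_f=\rho_f^2/2$. Expanding (3) gives $\ell_f=2\rho_fe_f-\sigma_f$. We establish three properties:

(a) $u(s,a)-r-V_u(s')\le L\,\mathbf E_\nu(\ell_f-\sigma_f)$ for every possible outcome $(r,s')$.

(b) $\ell_f^2\le120\,\sigma_f$ and $|\ell_f|\le120$.

(c) $\mathbf E\,e^{\ell_{f^*}/25}\le1$, conditionally on the past.

For (a), let $b'$ be the backup with reward $r$ that moves to $s'$ surely. The backups form a convex set. So the objective in (1), evaluated at $(1-t)\hat b+tb'$, has a nonnegative derivative at $t=0$:
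$$r+V_u(s')-\hat b(u)+2L\,\mathbf E_\nu\big[\rho_f(e_f-\rho_f)\big]\ \ge\ 0.$$
Substituting $\hat b(u)=u(s,a)-L\,\mathbf E_\nu\rho_f^2$ gives (a).

For (b), we have $|\rho_f|\le 3$ and $|e_f|\le3$, so $|\ell_f|\le7.5\,|\rho_f|$.

For (c), note that $\rho_{f^*}$ is determined before the outcome is drawn. The error $e_{f^*}$ has conditional mean zero and lies in an interval of length 5. Hoeffding's lemma gives
$$\mathbf E\exp(2\rho_{f^*}e_{f^*}/25)\le\exp(\rho_{f^*}^2/50)=\exp(\sigma_{f^*}/25).$$

The rest of the proof uses only (a)–(c). Let $\Sigma_k(f)$ be the sum of $\sigma_f$ over episode $k$. Because the policy is greedy, (a) telescopes to
$$V_{u_k}(s_1)-R_k\le L\,\mathbf E_{\nu_k}(\Lambda_k-\Sigma_k).$$
By (b) and the Cauchy–Schwarz inequality, $\eta\Lambda_k^2\le\Sigma_k$ and $|\eta\Lambda_k|\le1$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\ln\mathbf E_{\nu_k}e^{-\eta\Lambda_k}\le-\eta\,\mathbf E_{\nu_k}(\Lambda_k-\Sigma_k)\le-\frac\eta L\,(v-\epsilon-R_k).\tag{4}$$
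The last step uses (2) and the fact that $\nu_k$ is supported on $\mathcal F_v$.

We also have $f^*\in\mathcal F_v$, so for every $K$,
$$\prod_{k\le K}\mathbf E_{\nu_k}e^{-\eta\Lambda_k}=\mathbf E_{\nu_1}e^{-\eta\sum_{k\le K}\Lambda_k}\ \ge\ \frac1{|\mathcal F|}\,e^{-\eta\sum_{k\le K}\Lambda_k(f^*)}.\tag{5}$$
By (c), the exponential of $1/25$ times the cumulative loss of $f^*$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta$ that loss never exceeds $25\ln(1/\delta)$. Combining this with (4) and (5) proves the theorem. □

We next show that no algorithm does much better.

**Theorem 2** Suppose $200H^2/\epsilon\le L<D(2\epsilon)$. Then there are a target $v$ and a transition function with the following property. For every learner, even one that is told both, there is a realizable MDP with these transitions and $V^*\ge v$ in which the shortfall is at least $L/2$ with probability at least $2/5$.

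*Proof* Choose an ensemble $\nu$ whose consensus at price $L$ satisfies $V_u(s_1)<v-2\epsilon$, where $v=\min_{f\in\operatorname{supp}\nu}V_f(s_1)$.

All the MDPs below have transitions $\hat P$. Their rewards lie in $\{-2,2\}$ and are drawn independently of the next state. The reference MDP $M_0$ has mean rewards $\hat r$. For $f\in\operatorname{supp}\nu$, the MDP $M_f$ has mean rewards
$$\hat r(s,a)+\rho_f(s,a)=f(s,a)-\mathbf E_{\hat P}V_f(s')\in[-1,1].$$
By the Bellman equation, $M_f$ has $Q^*=f$ and $V^*\ge v$.

Equation (1) says that $u$ is the optimal Q-function of $M_0$ after the bonus $L\omega$ is added to its rewards. Let $J_0$ denote expected return in $M_0$, and let $I(\pi)$ be the expectation of $\sum_h\omega(s_h,a_h)$ under $\pi$ in $M_0$. Then every policy, including a history-dependent one, satisfies
$$J_0(\pi)+L\,I(\pi)\le V_u(s_1)<v-2\epsilon.\tag{6}$$

Regard the learner's random seed as part of the transcript. Let $\pi_k$ be its policy in episode $k$, which is determined by the transcript before that episode. Put $c_k=v-\epsilon-J_0(\pi_k)$. By (6),
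$$\epsilon+L\,I(\pi_k)\le c_k\le3H.$$
Let $\tau$ be the first $K$ with $\sum_{k\le K}c_k\ge L$. This is a stopping time, and
$$\tau\le L/\epsilon+1,\qquad \sum_{k\le\tau}I(\pi_k)\le1+3H/L\le1.02.$$

Let $E$ be the event that $\sum_{k\le\tau}(v-\epsilon-R_k)\ge L/2$. In $M_0$, the martingale sum $\sum_{k\le\tau}(R_k-J_0(\pi_k))$ has second moment at most $4H^2(L/\epsilon+1)\le5H^2L/\epsilon$. Chebyshev's inequality gives
$$\Pr\nolimits_0(E)\ge1-\frac{20H^2}{L\epsilon}\ge0.9.$$

At a pair $(s,a)$, the probabilities of reward $2$ in $M_0$ and $M_f$ differ by $|\rho_f|/4$, and the latter lies in $[\frac14,\frac34]$. The Kullback–Leibler divergence is at most the $\chi^2$ divergence, which is at most $\rho_f^2/3$. By the chain rule, the laws of the transcript up to $\tau$ satisfy
$$\mathbf E_\nu\,{\rm KL}(\Pr\nolimits_0\,\|\,\Pr\nolimits_f)\le\tfrac13\,\mathbf E_0\sum_{k\le\tau}I(\pi_k)\le0.34.$$
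Pinsker's inequality now yields an $f$ with $\Pr_f(E)\ge0.9-\sqrt{0.17}>2/5$. □

The two theorems determine the sample complexity.

**Corollary 1** For every finite class and every $\epsilon\in(0,\frac14]$:

I. $D(4\epsilon)\le6H\,T^{\rm known}(\epsilon)+100H^2/\epsilon$.

II. $\displaystyle T(4\epsilon)=O\Big(\Big(\frac{H\,(D(\epsilon)+1)\ln(2|\mathcal F|)}\epsilon+\frac{H^2}{\epsilon^2}\Big)\ln^2\frac1\epsilon\Big)$.

*Proof* For part I, run a learner for $n=T^{\rm known}(\epsilon)$ episodes and then follow its output forever. Measure the shortfall with tolerance $2\epsilon$. The first $n$ episodes contribute at most $3Hn$.

If the output is $\epsilon$-optimal, the later terms are independent, have mean at most $-\epsilon$, and lie in an interval of length $4H$. Apply Hoeffding's lemma with exponent $\epsilon/(2H^2)$ and then Ville's inequality. The partial sums of these terms ever exceed $5H^2/\epsilon$ with probability at most $e^{-5/2}<0.1$.

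So the shortfall is at most $3Hn+5H^2/\epsilon$ with probability greater than $3/5$. By Theorem 2, every $L$ with $100H^2/\epsilon\le L<D(4\epsilon)$ satisfies $L\le6Hn+10H^2/\epsilon$. This proves part I.

For part II, let $m=\lceil\log_2(1/\epsilon)\rceil+1$, $\delta=1/(16m)$ and $L=D(\epsilon)+1$. To *test* a target $v$, run CORE for
$$K=\big\lceil\max\{B/\epsilon,\ 8H^2\epsilon^{-2}\ln(1/\delta)\}\big\rceil$$
episodes, and accept if the average return is at least $v-2\epsilon$. Reject at once if $\mathcal F_v$ is empty. By Theorem 1 and Azuma's inequality, both of the following hold with probability at least $1-2\delta$:

- If $v\le V^*$, the test accepts.
- If the test accepts, the uniform mixture of the $K$ policies played has value at least $v-3\epsilon$.

Test $v=-\frac12$ and then perform binary search on $[-\frac12,\frac12]$. After $m$ tests, with probability at least $7/8$, the largest accepted target is at least $V^*-\epsilon$. Its mixture is $4\epsilon$-optimal. □

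In particular, a family of classes with polynomial $\log|\mathcal F|$ has polynomial sample complexity if and only if its price of exploration is polynomial. Following the output forever gives a PAC-MDP guarantee of the kind sought in [17].

**Corollary 2** There is a learner, given neither a target nor the transitions, with the following property. In every environment that satisfies Assumption 1, with probability at least $1-\delta$,
$$\sum_{k\le K}(V^*-2\epsilon-R_k)\le(1/\epsilon+2)(B+3H)\quad\text{for all }K.$$
Here $B$ is as in Theorem 1, and one may take $L=6H\,T^{\rm known}(\epsilon/4)+401H^2/\epsilon$.

*Proof* The stated price exceeds $D(\epsilon)$ by Corollary 1. Run CORE with $v=\frac12$. Whenever $\mathcal F_v$ is empty, or the shortfall of the current run exceeds $B$, lower $v$ by $\epsilon$ and restart.

With probability at least $1-\delta$, the first target with $v\le V^*$ is never abandoned. In that case there are at most $1/\epsilon+2$ runs, all with targets above $V^*-\epsilon$. Each contributes at most $B+3H$. □

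*Infinite classes.* Theorem 2 and part I of Corollary 1 do not use finiteness. For part II, choose a finite subclass $\mathcal F'$ that approximates every member of $\mathcal F$ within $\xi$ in the supremum norm, and run the learner for $\mathcal F'$. Suppose it uses $n$ episodes.

Any MDP that is realizable for $\mathcal F$ becomes realizable for $\mathcal F'$ after its mean rewards are changed by at most $2\xi$. This change can be made by overwriting each reward with $2$ or $-2$ with probability at most $2\xi$. If $\xi\le1/(16Hn)$, the learner therefore outputs a $5\epsilon$-optimal policy with probability at least $3/4$. For Lipschitz parametrizations with bounded parameters, $\ln|\mathcal F'|$ is the number of parameters times a logarithm.

### 3.3 An extension to simulators

A simulator returns a reward and a next state for any pair $(s,a)$ that the learner names. It removes the need to reach a state in order to learn about it. We show that for many classes this does not change the worst-case difficulty.

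Let $X\subseteq\mathbb R^d$ satisfy $cX\subseteq X$ for $c\in[0,1]$. Let $\mathcal G$ be a finite set of tuples $(g_1,\dots,g_H)$ of functions $X\to[-\frac12,\frac12]$ such that $g_h(cx)=c\,g_h(x)$ for $c\in[0,1]$. A feature map $\phi:S\times A\to X$ induces the class $\mathcal F_\phi$ of functions $f(s,a)=g_h(\phi(s,a))$, for $s\in S_h$.

Keep $A$ and $H$ fixed. Let $T^{\rm on}(\epsilon)$ be the supremum of $T(\epsilon)$ over all $S$ and $\phi$. Let $T^{\rm sim}(\epsilon)$ be the corresponding supremum of the number of simulator queries, for learners that are also told the transitions. Clearly $T^{\rm sim}\le H\,T^{\rm on}$.

**Theorem 3** For $\epsilon\in(0,\frac1{16}]$,
$$T^{\rm on}(16\epsilon)=O\Big(\frac{H^3}\epsilon\Big(T^{\rm sim}(\epsilon)+\frac{H^2}{\epsilon^2}\Big)\ln(2|\mathcal G|)\,\ln^2\frac1\epsilon\Big).$$

*Proof* By Corollary 1, it suffices to show that every $\mathcal F_\phi$ satisfies
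$$D(4\epsilon)\le2H^2\,T^{\rm sim}(\epsilon)+48H^4/\epsilon^2.$$
Suppose $48H^4/\epsilon^2\le L<D(4\epsilon)$. As in (6), there are $\nu$, $v$ and $M_0$ with $J_0(\pi)+L\,I(\pi)<v-4\epsilon$ for every $\pi$. Thus $I(\pi)\le3H/L$, and by Cauchy–Schwarz,
$$\mathbf E^\pi\sum_h\sqrt{\omega(s_h,a_h)}\ \le\ \kappa:=H\sqrt{3/L}\ \le\ \frac{\epsilon}{4H}.$$
So informative pairs are rarely visited, but a simulator could query them directly. We shrink their features and raise their probabilities in proportion.

Set $Z(s_1)=2\kappa$. For every other state, let $Z(s)$ be $\kappa$ plus the largest expected sum of $\sqrt\omega$ that a policy can collect from $s$ in $M_0$. Then $Z\ge\kappa$, and for every pair,
$$Z(s)\ge\sqrt{\omega(s,a)}+\mathbf E_{\hat P}Z(s').\tag{7}$$
Put $c(s)=\kappa/Z(s)\in(0,1]$. Define a new feature map and a new reference MDP $M_0'$ by
$$\phi'(s,a)=c(s)\phi(s,a),\qquad r'(s,a)=c(s)\hat r(s,a),\qquad P'(s'|s,a)=\hat P(s'|s,a)\,\frac{c(s)}{c(s')}.$$
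By (7), these probabilities sum to at most one. Send the remaining mass to a chain of new states with zero features and zero mean rewards. At stage $H$, send it to the terminal state.

By homogeneity, each $f$ in the ensemble becomes $f'(s,a)=c(s)f(s,a)$, and $\mathbf E_{P'}V_{f'}=c(s)\,\mathbf E_{\hat P}V_f$. Its residual is therefore $\rho'_f=c(s)\rho_f$ at the old states and zero at the new ones. By (7),
$$\mathbf E_\nu\,\rho'_f(s,a)^2\le\kappa^2\quad\text{at every pair.}$$

Backward induction shows that the optimal value of $M_0'$ at $s$ is $c(s)$ times that of $M_0$. Since $c(s_1)=\frac12$, every policy has value less than $V_{f'}(s_1)-2\epsilon$ in $M'_0$.

Define $M'_f$ by adding $\rho'_f$ to the mean rewards, with rewards in $\{-2,2\}$ as before. It has $Q^*=f'\in\mathcal F_{\phi'}$. A policy that is $\epsilon$-optimal in $M'_f$ must satisfy $\mathbf E^\pi\sum_h\rho'_f(s_h,a_h)\ge\epsilon$. For a fixed policy, Markov's inequality bounds the $\nu$-probability of this by $H\kappa/\epsilon\le\frac14$.

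When a learner is run in $M'_0$, its output is independent of $f$. If it makes $n$ queries, the average divergence between its transcripts in $M_0'$ and $M_f'$ is at most $n\kappa^2/3$. Its average success probability in $M_f'$ is thus at most $\frac14+\sqrt{n\kappa^2/6}$. To reach $\frac34$ it needs $n\ge3/(2\kappa^2)=L/(2H^2)$. □

With the covering argument above, the theorem applies to linear functions, sparse linear functions and bias-free ReLU networks, with bounded inputs and weights. The weights may be shared across stages or separate.

### 3.4 An extension to other kinds of hypotheses

The method applies whenever each hypothesis imposes a separate convex constraint at each state–action pair.

Let rewards take values in a finite subset of $[-2,2]$, and call $o=(r,s')$ an outcome. A *hypothesis* $f$ now consists of a number $v_f$ and, for each pair, a nonempty compact convex set $\mathcal C_f(s,a)$ of outcome distributions. We require that every MDP whose outcome distributions lie in these sets has $V^*=v_f$. An environment is consistent with $f$ if its conditional outcome distributions always lie in these sets.

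This formulation includes the following cases.

- *Rewards in $[0,1]$ and an arbitrary class of Q-functions.* For learning a policy, rewards may be rounded randomly to $\{0,1\}$. Take $\mathcal C_f(s,a)=\{p:\mathbf E_p[r+V_f(s')]=f(s,a)\}$, and discard any $f$ for which one of these sets is empty.
- *Pairs $(V,\pi)$ of a candidate optimal value function and a candidate optimal policy.* Require $\mathbf E_p[r+V(s')]\le V(s)$, with equality when $a=\pi(s)$.
- *Either of these with convex side information,* such as known supports or bounds on the transition probabilities.

Let $\Delta(p,q)=\sum_o(p_o-q_o)^2/(p_o+q_o)$ be the triangular discrimination, with $0/0=0$. Replace (1) by
$$u(s,a)=\min_q\Big\{\mathbf E_q[r+V_u(s')]+L\,\mathbf E_{f\sim\nu}\min_{p\in\mathcal C_f(s,a)}\Delta(p,q)\Big\}.\tag{8}$$
Define $D(\epsilon)$ and $\mathcal F_v$ as before, with $v_f$ in place of $V_f(s_1)$.

**Theorem 4** For every finite class of hypotheses:

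I. Theorem 1 holds for CORE with the consensus (8) and the loss (9) below.

II. If $25600H^2/\epsilon\le L<D(2\epsilon)$, there is a target $v$ such that every learner, in some realizable MDP with $V^*\ge v$, has shortfall at least $L/256$ with probability at least $2/5$.

*Proof* For part I, fix $(s,a)$. For functions $z_f$ from outcomes to $[-1,1]$, consider
$$\mathbf E_q[r+V_u(s')]+L\,\mathbf E_\nu\big[\mathbf E_q(2z_f-z_f^2)-\mathbf E_{p_f}(2z_f+z_f^2)\big].$$
Maximizing over $z_f$ gives $z_f=(q-p_f)/(q+p_f)$ wherever the denominator is positive, and turns the bracket into $\Delta(p_f,q)$. The expression is linear in $(q,(p_f))$ and concave in $(z_f)$, and all domains are compact and convex. It therefore has a saddle point $(\hat q,(\hat p_f),(z_f))$, with value $u(s,a)$.

For $f\in\operatorname{supp}\nu$, put
$$m_f=\mathbf E_{\hat p_f}(2z_f+z_f^2)=\max_{p\in\mathcal C_f(s,a)}\mathbf E_p(2z_f+z_f^2).$$
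The formula for $z_f$ gives $2\,\mathbf E_{\hat p_f}z_f=-\Delta(\hat p_f,\hat q)$ and $\mathbf E_{\hat p_f}z_f^2\le\Delta(\hat p_f,\hat q)$. Hence $m_f\in[-1,0]$. On observing the outcome $o$, set
$$\ell_f=2z_f(o)-m_f+m_f^2/8,\qquad\sigma_f=z_f(o)^2+m_f^2/8.\tag{9}$$

We verify (a)–(c). Property (a) is the saddle-point inequality with $q$ concentrated at $o$. Property (b) holds because $|\ell_f|\le4$ and, by Cauchy–Schwarz, $\ell_f^2\le15\sigma_f$.

For (c), let $p\in\mathcal C_f(s,a)$. Then $2\,\mathbf E_pz_f\le m_f\le0$, so $m_f^2\le4\,\mathbf E_pz_f^2$. With $\lambda=1/25$,
$$\ln\mathbf E_pe^{\lambda\ell_f}\le\lambda\big(2\,\mathbf E_pz_f+4\lambda\,\mathbf E_pz_f^2-m_f+m_f^2/8\big)\le\lambda\big(-1+4\lambda+\tfrac12\big)\mathbf E_pz_f^2\le0.$$
The rest of the proof of Theorem 1 applies unchanged.

For part II, follow the proof of Theorem 2. Let $M_0$ have outcome laws $\hat q$, let $M_f$ have outcome laws $\hat p_f$, and put $\omega=\mathbf E_\nu\Delta(\hat p_f,\hat q)$. Then (6) holds, and $c_k\le4H$.

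Let $\tau$ be the first time that $\sum_k c_k\ge L/128$, and let $E$ be the event that $\sum_{k\le\tau}(v-\epsilon-R_k)\ge L/256$. As before, $\Pr_0(E)\ge0.9$. Moreover $\sum_{k\le\tau}I(\pi_k)\le1/64$. So for some $f$, the expected sum of $\Delta(\hat p_f,\hat q)$ along the transcript in $M_0$ is at most $1/64$. Lemma 2 gives $\Pr_f(E)\ge0.9-0.5$. □

The proof of Corollary 1 uses only the two shortfall bounds and the boundedness of returns. It therefore carries over, with different constants, with $T$ in place of $T^{\rm known}$, and with $\ln(H/\epsilon)$ in place of $\ln(1/\epsilon)$.

## 4 Examples

To bound $D$ one need not solve (1). By Lemma 1, it is enough to exhibit an optimistic function that satisfies (1) approximately as an inequality.

### 4.1 Classes of low rank

Regard $f(s,a)$ for $s\in S_h$, $V_f(s')$ for $s'\in S_{h+1}$, and the constant 1 as functions of $f$. Suppose that for each $h$ they span a space of dimension at most $d$. This covers lookup tables, linear bandits, and classes in which both $f$ and $V_f$ are linear [7].

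Given $\nu$, let $\lambda_h(f)$ be the sum of the squares, evaluated at $f$, of an $L_2(\nu)$-orthonormal basis of this space. Its mean is at most $d$. So some $f_0\in\operatorname{supp}\nu$ has $\sum_h\lambda_h(f_0)\le dH$. For any backup $b$, write $x=\mathbf E_\nu(f(s,a)-b(f))^2$. Then
$$f_0(s,a)-b(f_0)\le\sqrt{\lambda_h(f_0)\,x}\le Lx+\frac{\lambda_h(f_0)}{4L}.$$
Lemma 1 with $w=f_0$ gives $D(\epsilon)\le dH/(4\epsilon)$.

### 4.2 KWIK-learnable classes

Let $\mathcal G$ be a class of functions $X\to[-\frac12,\frac12]$. In KWIK regression with slack $\xi$, labels in $[-1,1]$ satisfy $|\mathbf E[y|x]-g^*(x)|\le\xi$ for some $g^*\in\mathcal G$. Inputs arrive adversarially. The learner either predicts, or abstains and sees a label.

Let $\zeta(\alpha)$ be the least number such that, for every $\xi\in[0,1)$, some learner meets two requirements with probability at least $0.9$:

- It abstains at most $\zeta(\alpha)$ times.
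- Each prediction is within $\xi+\alpha$ of $\mathbf E[y|x]$ or of $g^*(x)$.

The admissible learners of [17] meet these requirements.

**Theorem 5** Suppose that every $f\in\mathcal F$ has the form $g_h\circ\phi$ at stage $h$, where $g_h\in\mathcal G$ and $\phi$ is a fixed feature map. Then
$$D(\epsilon)=O\Big(\frac{H^3}{\epsilon^2}\Big(1+\zeta\Big(\frac\epsilon{10H}\Big)\Big)\Big).$$

*Proof* Let $\alpha=\epsilon/(2H)$. A *ladder* is a sequence of pairs $(x_t,g_t)\in X\times\mathcal G$ such that $g_t(x_t)>g_j(x_t)+\alpha$ whenever $t<j$. Let $N$ be the greatest length of a ladder. Lemma 3 gives $N\le1+4\zeta(\alpha/5)/\alpha$.

Given $\nu$, start with $W=\operatorname{supp}\nu$. The *top set* of a pair $(s,a)$ consists of the members of $W$ whose value there is within $\alpha$ of the maximum over $W$. As long as some top set has mass less than $\beta=1/(HN)$, delete it from $W$.

The deletions at any one stage, each paired with a maximizer, form a ladder. So there are at most $HN$ deletions, and $W$ remains nonempty.

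Let $w=\max_{f\in W}f$ for the final $W$. Fix a pair and a backup, and put $y=w(s,a)-b(w)-\alpha$. Every $f$ in the top set has $f(s,a)-b(f)\ge y$, and that set has mass at least $\beta$. If $y>0$, then
$$y\le L\beta y^2+\frac1{4L\beta}\le L\,\mathbf E_\nu\big(f(s,a)-b(f)\big)^2+\frac1{4L\beta}.$$
The resulting bound on $y$ is trivial if $y\le0$. Lemma 1 with $L=H^2N/(2\epsilon)$ now gives (2). □

For finite classes, KWIK learnability thus implies sample-efficient RL under realizability alone. The converse fails by an exponential margin. Take $H=1$ and the functions $\langle\theta,x\rangle/2$, with $\theta$ and $x$ in the unit ball of $\mathbb R^d$. Section 4.1 gives $D(\epsilon)\le(d+1)/(4\epsilon)$. However, there are $2^{\Omega(d)}$ unit vectors with pairwise inner products at most $\frac12$. They form a ladder with $\alpha=\frac15$, so $\zeta(1/25)=2^{\Omega(d)}$ by Lemma 3.

### 4.3 The logarithmic factor is needed

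Take $H=2$, two actions, and $m$ states at stage 2. For each map $\pi:S_2\to A$, include the function that equals $\frac12$ at $s_1$ and at the pairs $(s,\pi(s))$, and is zero elsewhere.

Fix an ensemble and $L\ge4$. At each state of stage 2, some action is favored by a mass $p\ge\frac12$. Its consensus value is at least
$$\frac p2+\frac{Lp(1-p)}4-\frac1{4L}\ \ge\ \frac12-\frac1{4L}.$$
At $s_1$ every residual equals $-r$, so $V_u(s_1)\ge\frac12-\frac1{2L}$. Hence $D(\epsilon)\le\max\{4,1/(2\epsilon)\}$, whatever the value of $m$.

If the second state is uniformly distributed, a learner can only guess the right action at states it has not visited. It therefore needs $\Omega(m)=\Omega(\log|\mathcal F|)$ episodes to reach a small constant accuracy.

## 5 Related work

The closest work concerns the decision-estimation coefficient (DEC) of Foster, Kakade, Qian and Rakhlin [11], refined in [9]. Our $D$ can be read as the inverse of a Bayesian, offset form of that coefficient, and Theorem 2 uses the same kind of change of measure from a reference model. The upper bounds in [9, 11] pay for estimating the model. The model-free version in [10] obtains its bounds under bilinear structure or Bellman completeness.

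Liu, Wei and Zimmert [18] group models that share a value function, and pay only the logarithm of the number of groups. Chen and Rakhlin [4] and Appel and Kosoy [2] study hypotheses that are convex sets of models. In these frameworks the coefficient is evaluated on mixtures of models or on adversarial environments, which need not be MDPs on the given state space. To our knowledge, no matching lower bound was known for ordinary realizable MDPs. Equation (1) closes this gap: it solves the underlying game by backward induction, and its solution is a fixed MDP.

Several techniques come from elsewhere. Choosing the policy and the loss estimator in one optimization is the idea of exploration by optimization [15]. The use of separate constraints at each pair comes from robust dynamic programming [12]. The functions $z_f$ in Theorem 4 are tests against convex sets, in the tradition of Le Cam [16]. Shortfall is a version of the satisficing regret studied for bandits [19].

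Subtracting a baseline's squared error from a Bellman loss goes back to Antos, Szepesvári and Munos [1]. It underlies GOLF [14] and model-free posterior sampling [5]. Those methods learn the baseline and need a completeness assumption to do so, whereas CORE computes it from the current ensemble. Under linear completeness, Fan [8] has recently given a computationally efficient algorithm.

The lower bounds in [21–23] concern particular linear constructions. Wang, Wang and Kakade [21] separate online learning from learning with a simulator when the optimal action has a constant gap. This is compatible with Theorem 3, whose rescaling destroys such gaps. Szita and Szepesvári [20] showed that approximation error can make KWIK learning much slower, which is also what drives the separation in Section 4.2.

## 6 Discussions and conclusions

For every finite class of Q-functions, one reduction to online regression is nearly optimal. Its cost is given by the consensus equation, and the same equation produces hard instances whenever that cost is large. This answers the request in [17] for an alternative to KWIK learning with a condition that is necessary as well as sufficient.

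The results are statistical. CORE keeps one weight per candidate and solves a convex quadratic program at every state–action pair, so it is not efficient in large problems. Also, $D$ involves a supremum over ensembles and may be difficult to evaluate for a given class.

Three questions remain. The first is for which classes an adequate consensus can be computed from visited states alone. The second is whether the factor $H$ between Theorems 1 and 2, and the further factor $H/\epsilon$ in Corollary 1, can be removed. The third is whether the discounted version of (1) characterizes the number of suboptimal steps along a single trajectory without resets.

## Appendix: Lemmas

**Lemma 1** Suppose that $w:S\times A\to\mathbb R$ satisfies
$$w(s,a)-b(w)\le\alpha_h+L\,\mathbf E_\nu\big(f(s,a)-b(f)\big)^2$$
for all stages $h$, states $s\in S_h$, actions $a$ and backups $b$. Then the consensus satisfies $V_u(s_1)\ge V_w(s_1)-\sum_h\alpha_h$.

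*Proof* If $V_u\ge V_w-c$ on $S_{h+1}$, then $b(u)\ge b(w)-c$ for every backup at stage $h$. By (1), $u\ge w-c-\alpha_h$ at stage $h$. The claim follows by backward induction. □

The next lemma is a weak form of the subadditivity of squared Hellinger distance used in [11].

**Lemma 2** Let a learner interact for a bounded number of steps with one of two environments. Their conditional outcome laws at step $i$ are $q_i$ and $p_i$, and the resulting transcript laws are $\Pr_0$ and $\Pr_1$. If $\mathbf E_0\sum_i\Delta(p_i,q_i)\le\iota$, where $0<\iota<1$, then $\Pr_1(E)\ge\Pr_0(E)-2\iota^{1/3}$ for every event $E$.

*Proof* Let $t=\iota^{2/3}$. Truncate the interaction just before any outcome is drawn that would bring $\sum_i\Delta(p_i,q_i)$ above $t$. By Markov's inequality, truncation has $\Pr_0$-probability at most $\iota^{1/3}$.

The affinity $a_i=\sum_o\sqrt{p_i(o)q_i(o)}$ is at least $1-\Delta(p_i,q_i)/2$. The affinity of the two truncated transcript laws equals the expectation of $\prod_ia_i$ when outcomes are drawn from $\sqrt{p_iq_i}/a_i$. It is therefore at least $1-t/2$, so the total variation distance between these laws is at most $\sqrt t=\iota^{1/3}$. Apply this bound to the event that $E$ occurs without truncation. □

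**Lemma 3** For $\alpha\in(0,1)$, every ladder $(x_t,g_t)_{t\le N}$ with margin $\alpha$ satisfies $N\le1+4\zeta(\alpha/5)/\alpha$.

*Proof* Assume $N\ge2$. For $t<N$, let $g'_t$ minimize $g_j(x_t)$ over $j>t$, and put $d_t=g_t(x_t)-g'_t(x_t)\in(\alpha,1]$. For some $d_0\ge\alpha$, there are $n\ge(N-1)\alpha/2$ indices with $d_t\in[d_0,d_0+\alpha/2]$. Select these indices and set $\xi=d_0/2-\alpha/4$.

For a selected $i$, the values $g_j(x_i)$ with $j>i$ lie in an interval of length $d_i-\alpha\le2\xi$. Let $y_i$ be its midpoint. The selected inputs are distinct, because $x_t=x_i$ with $t>i$ would force $d_t\le d_i-\alpha$.

Present the selected inputs in order, with noiseless labels $y_i$. This is legal for $g^*=g_N$. If $\zeta(\alpha/5)<n/2$, then at some selected index $t$ the learner predicts with probability at least $0.45$.

Now take $g^*=g_t$ or $g^*=g'_t$. Keep the labels of the earlier selected inputs, and label every other input by $g^*$. Both choices are legal, and the learner's behavior up to its answer at $x_t$ is unchanged. The two correct values at $x_t$ differ by
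$$d_t\ge2\xi+\alpha/2>2(\xi+\alpha/5).$$
So under one of the two choices the learner fails with probability at least $0.225$, a contradiction. Hence $\zeta(\alpha/5)\ge n/2\ge(N-1)\alpha/4$. □
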